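\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}

\title{An Elementary Proof of the Anytime Rates\\ for Continual Lasso under Task Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-preserving continual Lasso (SP-CL) fits a pooled Lasso to a stream of regression tasks and then corrects it on the current batch. Its main guarantee, due to Guo, Li and Xue, bounds the estimation errors at all times simultaneously, and its proof imports the transfer-learning theory of generalized linear models. We give a short, self-contained proof whose only concentration tool is Bernstein's inequality. One deterministic lemma handles the current-only and pooled fits, and one inequality handles the correction. Resampling the current batch controls the dependence between the two stages, even when that batch is smaller than the sparsity. The proof also exposes a parameter that the original statement leaves implicit: the Euclidean spread of the task coefficients. Our bounds hold for every spread, and for bounded spread they are exactly the original bounds. A Gaussian example shows that the original statement is false if its constants must be independent of the spread.
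\end{abstract}

\section{Introduction}

A continual learner sees regression tasks one at a time and discards each batch after using it. For sparse linear models, \citet{guo2026} proposed SP-CL, which carries a quadratic summary of the past, computes the pooled Lasso from that summary, and adapts the result with a second Lasso on the current batch. Their Theorem~1 is the algebraic identity behind the summary. Their Theorem~2, the main statistical result, gives error bounds that hold along the whole stream.

Pooling followed by correction comes from offline transfer learning. \citet{li2022} analyzed it for Gaussian designs and responses with bounded second moments. \citet{tian2023} treated generalized linear models with sub-Gaussian designs, asking only for a target sample of order $\log p$. \citet{guo2026} obtain their transfer bound by invoking the latter proof at a variable confidence level, and cite standard Lasso theory for their other bounds. Table~\ref{tab:proofs} compares these arguments with ours.

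\begin{table}[t]
\centering
\caption{Analyses of the pooled-then-corrected Lasso. Here $n$ and $N$ are the current and pooled sample sizes, $s$ is the sparsity, $h$ is the $\ell_1$ task discrepancy, $L$ is the logarithmic factor, and $q=\sqrt{L/n}$. The last three rows also assume $n\gtrsim L$ and at least order $sL$ pooled observations.}
\label{tab:proofs}
\small
\begin{tabular}{@{}llcl@{}}
\toprule
\textbf{Work} & \textbf{Scaling} & \textbf{Anytime} & \textbf{Builds on}\\
\midrule
\citet{li2022} & $sL/N+hq=o(\sqrt q)$ & $\times$ & Restricted-eigenvalue theorems\\
\citet{tian2023} & $hq=o(1)$, $h\lesssim\sqrt s$ & $\times$ & Restricted strong convexity\\
\citet{guo2026} & $hq=o(1)$, $h\lesssim\sqrt s$ & $\checkmark$ & The preceding proof; Lasso theory\\
\midrule
This paper & $hq\le c$ & $\checkmark$ & Bernstein's inequality\\
\bottomrule
\end{tabular}
\end{table}

A direct proof has to deal with three points.

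\emph{First, the pooled target need not be sparse.} It is a sparse vector plus a vector of small $\ell_1$ norm. A single effective sparsity turns out to control both the error and the support size of its Lasso estimate.

\emph{Second, the current batch is used twice.} The correction sees the pooled error through a design on which that error depends. A uniform bound over possible errors loses a factor $sL/n$ in squared error, and the theorem allows this factor to diverge.

\emph{Third, differences between tasks act as noise.} They enter the pooled residuals, so the pooled penalty must grow with them.

The question we address is therefore:
\begin{center}
\emph{Do the anytime rates follow directly from the optimality conditions and scalar concentration?}
\end{center}
They do. We make the following contributions.
\begin{itemize}
\item \textbf{A complete elementary proof.} All three parts of the theorem follow by testing Karush--Kuhn--Tucker (KKT) equations against explicit vectors. We use no cone condition or localization argument, and import no oracle inequality or random-matrix theorem.
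\item \textbf{Decoupling by resampling.} We compare the pooled fit with the fit obtained after redrawing the current batch. The two have the same law, so the second needs no separate analysis. Subtracting their KKT equations removes the factor $sL/n$.
\item \textbf{Explicit dependence on task spread.} We track the spread in every bound and prove that it cannot be omitted from the penalty.
\end{itemize}

Several ingredients are classical. The basic inequality and the support-size argument follow \citet{bickel2009} and \citet{belloni2013}. Passing from sparse vectors to all vectors follows \citet{candes2006} and \citet{loh2012}. The decomposition of the pooled target, and the comparison of the correction with the population contrast, are from \citet{li2022}. Resampling is the usual device of algorithmic stability \citep{bousquet2002}, and a related leave-one-out analysis of the Lasso appears in \citet{javanmard2018}. We are not aware of an earlier use of resampling to analyze this two-stage estimator.

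\section{Problem Setup}

\paragraph{Data.}
Task $t=1,2,\ldots$ supplies a batch $(X_t,Y_t)$ of $n_t$ observations
\[
y_{ti}=x_{ti}\T\beta_t^\star+\varepsilon_{ti},\qquad x_{ti}\in\R^p .
\]
Batch sizes and coefficients are deterministic. Write
\[
N_t=\sum_{j\le t}n_j,\qquad H_t=\sum_{j\le t}X_j\T X_j,\qquad
G_t=\sum_{j\le t}X_j\T Y_j,\qquad w_t^\star=\sum_{j\le t}\frac{n_j}{N_t}\beta_j^\star .
\]

\paragraph{Notation.}
For $Q\succeq0$, let $\norm{v}_Q^2=v\T Qv$. A \emph{Lasso} with penalty $\lambda$ on data $(X,Y)$ with $m$ rows is a minimizer of $\norm{Y-Xb}_2^2/(2m)+\lambda\norm{b}_1$. Ties may be broken by any measurable rule. The current-only estimator $\widehat\beta_t^{\mathrm{cur}}$ is the Lasso on $(X_t,Y_t)$ with penalty $\lambda_{\mathrm{cur},t}$.

\section{Score-Preserving Continual Lasso}

We recall the method of \citet{guo2026}. Starting from $H_0=0$ and $u_0=0$, it computes
\begin{align}
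\widehat w_t&\in\argmin_w\Big\{\tfrac12\norm{Y_t-X_tw}_2^2+\tfrac12\norm{w-u_{t-1}}_{H_{t-1}}^2+N_t\lambda_{w,t}\norm{w}_1\Big\},\label{eq:fit}\\
u_t&=\widehat w_t+N_t\lambda_{w,t}H_t^+z_t,\label{eq:state}
\end{align}
where $z_t\in\partial\norm{\widehat w_t}_1$ is the subgradient in the KKT equation of \eqref{eq:fit}. The correction $\widehat\Delta_t$ is the Lasso on $(X_t,Y_t-X_t\widehat w_t)$ with penalty $\lambda_{\Delta,t}$, and the adapted estimator is $\widehat\beta_t=\widehat w_t+\widehat\Delta_t$.

\begin{theorem}[Reduction to the pooled Lasso; \citealp{guo2026}]
\label{thm:exact}
At each time $t$, $\widehat w_t$ is a Lasso with penalty $\lambda_{w,t}$ on the stacked batches $1,\ldots,t$.
\end{theorem}

Appendix~\ref{app:exact} includes their short induction for completeness.

\section{Current-Task Transfer under Related Task Shift}

\subsection{Design condition and task spread}

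We work in the sub-Gaussian regression model of \citet{guo2026}, with its independence and exogeneity conventions written out.

\begin{condition}[Design and noise]
\label{cond}
The pairs $(x_{ji},\varepsilon_{ji})$ are independent and centered, with $\E[x_{ji}\varepsilon_{ji}]=0$ and $\E[x_{ji}x_{ji}\T]=\Sigma$. The spectrum of $\Sigma$ lies in $[\kappa_l,\kappa_u]\subset(0,\infty)$. For a constant $K$, we have $\norm{\varepsilon_{ji}}_{\psi_2}\le K$ and $\norm{x_{ji}\T v}_{\psi_2}\le K\norm{v}_2$ for all $v$.
\end{condition}

The \emph{task spread} at time $t$ is $\max_{j\le t}\norm{\beta_j^\star-w_t^\star}_2$. Let $B_t\ge1$ be any deterministic upper bound on it. Sparsity bounds are taken to be at least $1$, and both $s$ and $h$ below may vary with $t$.

Throughout, $C$ is a sufficiently large constant and $c>0$ a sufficiently small one, depending only on $(\kappa_l,\kappa_u,K)$. For a penalty, $\lambda\asymp a$ means $Ca\le\lambda\le C'a$ with $C'$ fixed. Constants hidden in $\lesssim$ depend only on $(\kappa_l,\kappa_u,K,C')$.

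\subsection{Anytime estimation}

\begin{theorem}[Anytime rates]
\label{thm:main}
Assume Condition~\ref{cond}. Let $\delta\in(0,1)$, $C_{\mathrm u}\ge20$ and $L_t=\log(C_{\mathrm u}p\,t(t+1)/\delta)$, and choose
\[
\lambda_{\mathrm{cur},t},\ \lambda_{\Delta,t}\asymp\sqrt{L_t/n_t},\qquad
\lambda_{w,t}\asymp B_t\sqrt{L_t/N_t}.
\]
On one event of probability at least $1-\delta$, the following implications hold for all $t$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $\norm{\beta_t^\star}_0\le s$ and $n_t\ge CsL_t$, then
\[
\norm{\widehat\beta_t^{\mathrm{cur}}-\beta_t^\star}_\Sigma^2\lesssim\frac{sL_t}{n_t},\qquad
\norm{\widehat\beta_t^{\mathrm{cur}}-\beta_t^\star}_1\lesssim s\sqrt{\frac{L_t}{n_t}}.
\]
\item If $\norm{w_t^\star}_0\le s_{w,t}$ and $N_t\ge Cs_{w,t}L_t$, then
\[
\norm{\widehat w_t-w_t^\star}_\Sigma^2\lesssim B_t^2\frac{s_{w,t}L_t}{N_t},\qquad
\norm{\widehat w_t-w_t^\star}_1\lesssim B_ts_{w,t}\sqrt{\frac{L_t}{N_t}},
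\]
and $\norm{\widehat w_t-\beta_t^\star}_\Sigma^2\lesssim B_t^2s_{w,t}L_t/N_t+\norm{w_t^\star-\beta_t^\star}_\Sigma^2$.
\item Suppose $\norm{\beta_t^\star}_0\le s$ and $\max_{j\le t}\norm{\beta_j^\star-\beta_t^\star}_1\le h$. If $n_t\ge CL_t$, $N_t\ge CsL_t$ and $h\sqrt{L_t/n_t}\le c$, then
\[
\norm{\widehat\beta_t-\beta_t^\star}_\Sigma^2\lesssim B_t^2R_t+(B_t^2R_t)^2,\qquad
\norm{\widehat\beta_t-\beta_t^\star}_1\lesssim B_ts\sqrt{\frac{L_t}{N_t}}+h,
\]
where
\[
R_t=\frac{sL_t}{N_t}+\Big(h\sqrt{\frac{L_t}{n_t}}\wedge h^2\Big)\le1.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\paragraph{Relation to the original statement.}
When $B_t$ is a constant, the squared-error bound in (c) is $O(R_t)$, and every penalty and rate coincides with Theorem~2 of \citet{guo2026}. Their condition $h\lesssim\sqrt s$ is not used. Their conditions $N_{t-1}\gtrsim sL_t$ and $h\sqrt{L_t/n_t}=o(1)$ are slightly relaxed.

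One may take $B_t$ constant if $h$ is bounded. One may also do so if the responses have bounded second moments, and then $h$ may diverge. \citet{li2022} assume such a moment bound and scale their pooled penalty accordingly.

\subsection{The pooled penalty must scale with the spread}

The statement in \citet{guo2026} contains no $B_t$. If it is read with constants uniform over the spread, its parts (b) and (c) fail.

\begin{proposition}[Failure of a spread-free penalty]
\label{prop:counter}
Fix $\delta$, $C_{\mathrm u}$ and $A\ge1$, and let $n\to\infty$. Take $p=n^4$, $(n_1,n_2,n_3)=(n^2,n^2,n)$, independent standard Gaussian covariates and errors, and
\[
\beta_1^\star=-\beta_2^\star=(h,0,\ldots,0)\T,\qquad\beta_3^\star=0,\qquad 5A\le h\le\log n .
\]
Thus $w_3^\star=0$ and the spread is $h$. If $\lambda_{w,3}=A\sqrt{L_3/N_3}$ and $\lambda_{\Delta,3}>0$, then, with probability tending to one, both $b=\widehat w_3$ and $b=\widehat\beta_3$ satisfy
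\[
\norm{b}_1\ge n^{1-o(1)},\qquad\norm{b}_2^2\ge n^{-o(1)}.
\]
\end{proposition}

See Appendix~\ref{app:counter} for the proof. With $s=s_{w,3}=\lceil h^2\rceil$, this example meets every hypothesis listed in the original theorem, whose conclusions would be $\norm{b}_1=O(\log n)$ and $\norm{b}_2^2\le n^{-1/2+o(1)}$. The choice $h=\log n$ defeats every fixed $A$. The choice $h=5A$ shows that the linear dependence of the penalty on $B_t$ cannot be improved in general. The same qualification applies to Theorem~1 of \citet{tian2023}. The mechanism is the known breakdown of an under-penalized Lasso \citep{bellec2018}, with the excess noise supplied here by the differences between tasks.

\section{Conclusion}

The anytime guarantee for SP-CL needs only Bernstein's inequality and the optimality conditions of its two stages. The pooled estimate is sparse, and hence stable when the current batch is redrawn. This stability lets a batch of logarithmic size serve in both stages, provided the pooled penalty accounts for the spread of the tasks.

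\appendix

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

Suppose $H_{t-1}u_{t-1}=G_{t-1}$, which is true for $t=1$. The smooth part of \eqref{eq:fit} then has gradient $H_tw-G_t$, as does $\frac12\sum_{j\le t}\norm{Y_j-X_jw}_2^2$. This proves the claim at time $t$. The KKT equation reads $N_t\lambda_{w,t}z_t=G_t-H_t\widehat w_t$. This vector lies in the row space of the stacked design, on which $H_tH_t^+$ is the identity. So \eqref{eq:state} gives $H_tu_t=G_t$, closing the induction. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Concentration}

We use Bernstein's inequality in the following form \citep[Sections~2.7--2.8]{vershynin2018}. If $(U_i,V_i)_{i\le m}$ are independent pairs with $\norm{U_i}_{\psi_2}\norm{V_i}_{\psi_2}\le A$, then, for an absolute constant $c_0>0$ and all $\theta>0$,
\begin{equation}
\Pbb\Big\{\Big|\frac1m\sum_{i\le m}(U_iV_i-\E U_iV_i)\Big|>A\theta\Big\}\le2\exp\{-c_0m(\theta^2\wedge\theta)\}.
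\label{eq:bern}
\end{equation}

\begin{lemma}[Scores and Gram matrices]
\label{lem:conc}
Let $X$ have $m$ independent rows $x_i$ as in Condition~\ref{cond}. Let $L\ge\log(9p)$ and $m\ge CL$, and put $Q=X\T X/m$ and $\eta=\sqrt{L/m}$. Each of the following fails with probability at most $2p\exp(-L)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If the pairs $(x_i,a_i)$ are independent and $\norm{a_i}_{\psi_2}\le A$, then $\norm{X\T a-\E X\T a}_\infty\lesssim A\sqrt{mL}$.
\item If $v$ is independent of $X$, then $\norm{v}_Q\lesssim\norm{v}_\Sigma$.
\item Simultaneously for all $v\in\R^p$,
\begin{equation}
\norm{v}_\Sigma\lesssim\norm{v}_Q+\eta\norm{v}_1,\qquad
\norm{v}_Q\lesssim\norm{v}_\Sigma+\eta\norm{v}_1.
\label{eq:design}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \eqref{eq:bern} with a union bound over coordinates. For fixed unit vectors $u,v$, \eqref{eq:bern} gives $|u\T(Q-\Sigma)v|\le\kappa_l/8$ except with probability $2\exp(-c_1m)$, where $c_1=c_1(\kappa_l,K)>0$. Conditioning on $v$ and taking $u=v$ proves (ii).

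For (iii), let $\ell=\lfloor c_1m/(3L)\rfloor\ge1$. Choose $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\ell\wedge p$, with at most $(9p)^\ell\le\exp(\ell L)$ points in total. The preceding bound holds for all pairs of net points, except with probability $2\exp(-\ell L)$. The supremum $\Gamma$ of $|u\T(Q-\Sigma)v|$ over $\ell$-sparse unit vectors then satisfies $\Gamma\le\kappa_l/8+\Gamma/2$, so $\Gamma\le\kappa_l/4$.

Split any $v$ into blocks $v^{(1)},v^{(2)},\ldots$ of $\ell$ coordinates, in decreasing order of magnitude. Since $\norm{v^{(i+1)}}_2\le\norm{v^{(i)}}_1/\sqrt\ell$,
\[
|v\T(Q-\Sigma)v|\le\Gamma\Big(\sum_i\norm{v^{(i)}}_2\Big)^2
\le\frac{\kappa_l}4\Big(\norm{v}_2+\frac{\norm{v}_1}{\sqrt\ell}\Big)^2
\le\frac12\norm{v}_\Sigma^2+\frac{\kappa_l}{2\ell}\norm{v}_1^2 .
\]
As $1/\ell\lesssim\eta^2$, this gives \eqref{eq:design}.
\end{proof}

\subsection{A deterministic Lasso bound}

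\begin{lemma}[Error and support size]
\label{lem:lasso}
Let $\widehat b$ be a Lasso with penalty $\lambda$ on $(X,Y)$, where $Q=X\T X/m$ satisfies \eqref{eq:design}. Suppose $b\in\R^p$ has $\norm{b_{S^c}}_1\le h$ for a set $S$ with $|S|\le s$, and that its score $\xi=X\T(Y-Xb)/m$ has $\norm{\xi}_\infty\le\lambda/2$. Put $k=s+h/\lambda$. If $k\eta^2$ is below a sufficiently small constant, then
\[
\norm{\widehat b-b}_\Sigma\lesssim\lambda\sqrt k,\qquad
\norm{\widehat b-b}_1\lesssim\lambda k,\qquad
\norm{\widehat b}_0\lesssim k.
\]
\end{lemma}

\begin{proof}
With $e=\widehat b-b$, the KKT equation is
\begin{equation}
Qe=\xi-\lambda z,\qquad z\in\partial\norm{\widehat b}_1.
\label{eq:kkt}
\end{equation}
Test it against $e$. Since $z\T e\ge\norm{\widehat b}_1-\norm{b}_1\ge\norm{e}_1-2\norm{e_S}_1-2h$, we get
\[
\norm{e}_Q^2+\frac\lambda2\norm{e}_1\le2\lambda\sqrt s\norm{e}_2+2\lambda h
\lesssim\lambda\sqrt k\,(\norm{e}_Q+\eta\norm{e}_1)+\lambda^2k .
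\]
Because $\eta\sqrt k$ is small, the $\ell_1$ term on the right is absorbed by the left. Young's inequality then gives $\norm{e}_Q^2+\lambda\norm{e}_1\lesssim\lambda^2k$, and \eqref{eq:design} gives $\norm{e}_\Sigma\lesssim\lambda\sqrt k$.

Next test \eqref{eq:kkt} against $g=\operatorname{sgn}(\widehat b)$. With $\widehat k=\norm{\widehat b}_0=g\T z$,
\[
\frac\lambda2\widehat k\le\norm{g}_Q\norm{e}_Q\lesssim\big(\widehat k^{1/2}+\eta\widehat k\big)\lambda\sqrt k .
\]
Absorbing the last term in the same way yields $\widehat k\lesssim k$.
\end{proof}

\subsection{The three estimators}

Fix $t$ and abbreviate
\[
n=n_t,\quad N=N_t,\quad L=L_t,\quad B=B_t,\quad
\lambda=\lambda_{w,t},\quad\mu=\lambda_{\Delta,t},\quad
r=\sqrt{L/N}\le q=\sqrt{L/n}.
\]
Let $(X,Y)$ be the stacked data, $Q=H_t/N$ and $Q_0=X_t\T X_t/n$. Put $e=\widehat w_t-w_t^\star$ and $\Delta^\star=\beta_t^\star-w_t^\star$. We use the conclusions of Lemma~\ref{lem:conc} as needed and count them in Step~5.

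\medskip\noindent\textbf{Step 1 (Scores, and parts (a) and (b)).}
The pooled residuals
\[
y_{ji}-x_{ji}\T w_t^\star=\varepsilon_{ji}+x_{ji}\T(\beta_j^\star-w_t^\star)
\]
have $\psi_2$ norm at most $2KB$. The pooled score $\xi=X\T(Y-Xw_t^\star)/N$ has mean $\sum_{j\le t}(n_j/N)\Sigma(\beta_j^\star-w_t^\star)=0$. Hence Lemma~\ref{lem:conc}(i) gives
\begin{equation}
\norm{\xi}_\infty\le\lambda/2\quad\text{if }N\ge CL,\qquad
\norm{X_t\T\varepsilon_t/n}_\infty\le(\mu\wedge\lambda_{\mathrm{cur},t})/2\quad\text{if }n\ge CL.
\label{eq:scores}
\end{equation}
Parts (a) and (b) are now Lemma~\ref{lem:lasso} with $h=0$, applied to $(X_t,Y_t,\beta_t^\star)$ and, by Theorem~\ref{thm:exact}, to $(X,Y,w_t^\star)$. The last claim of (b) follows from the triangle inequality.

\medskip\noindent\textbf{Step 2 (The pooled fit under task shift).}
Assume the hypotheses of (c). Then $\norm{\Delta^\star}_1\le h$, so $w_t^\star$ has $\ell_1$ mass at most $h$ outside the support of $\beta_t^\star$. For $k=s+h/\lambda$, the quantity $kr^2\le sr^2+hq$ is small. Lemma~\ref{lem:lasso} gives
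\begin{equation}
\norm{e}_\Sigma\lesssim\lambda\sqrt k,\qquad
\norm{e}_1\lesssim s\lambda+h,\qquad
\norm{\widehat w_t}_0\lesssim k.
\label{eq:pooled}
\end{equation}
Also $rh\le r^2$ if $h\le r$, and $rh\le qh\wedge h^2$ otherwise. Therefore
\begin{equation}
\lambda^2k=s\lambda^2+\lambda h\lesssim B^2R_t.
\label{eq:rate}
\end{equation}

\medskip\noindent\textbf{Step 3 (Resampling the current batch).}
We show that the pooled error is equally small on the current design:
\begin{equation}
\norm{e}_{Q_0}\lesssim\lambda\sqrt k.
\label{eq:insample}
\end{equation}
Replace $(X_t,Y_t)$ by an independent copy $(X_t',Y_t')$, keep the history, and mark the resulting objects with primes. The new stream has the same law as the old one, so Step~2 applies to it as well. Moreover, $e'$ is independent of $X_t$, and $e$ is independent of $X_t'$. By Lemma~\ref{lem:conc}(ii),
\begin{equation}
\norm{X_te'}_2+\norm{X_t'e}_2\lesssim\lambda\sqrt{nk}.
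\label{eq:cross}
\end{equation}

Let $d=e-e'=\widehat w_t-\widehat w_t'$ and
\[
M^2=\norm{d}_{H_{t-1}}^2+\norm{X_td}_2^2+\norm{X_t'd}_2^2 .
\]
Subtract the two KKT equations \eqref{eq:kkt} and test against $d$. Subgradients are monotone, so $d\T(z-z')\ge0$ and $d\T(H_te-H_t'e')\le Nd\T(\xi-\xi')$. The left side equals $M^2+\langle X_td,X_te'\rangle-\langle X_t'd,X_t'e\rangle$. Thus
\begin{equation}
M^2\le N\norm{\xi-\xi'}_\infty\norm{d}_1+M\big(\norm{X_te'}_2+\norm{X_t'e}_2\big).
\label{eq:stability}
\end{equation}

The history cancels in $N(\xi-\xi')$, leaving the difference of two copies of $X_t\T(Y_t-X_tw_t^\star)$. Their means agree, so Lemma~\ref{lem:conc}(i) gives $N\norm{\xi-\xi'}_\infty\lesssim B\sqrt{nL}$. By \eqref{eq:pooled}, $d$ has $O(k)$ nonzero entries, so \eqref{eq:design} gives $\norm{d}_1\lesssim\sqrt k(\norm{d}_Q+r\norm{d}_1)$. Since $kr^2$ is small, this implies $\norm{d}_1\lesssim\sqrt k\norm{d}_Q\le\sqrt{k/N}\,M$. Substituting these bounds and \eqref{eq:cross} into \eqref{eq:stability} gives
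\[
M\lesssim(Br+\lambda)\sqrt{nk}\lesssim\lambda\sqrt{nk}.
\]
Now $\norm{X_te}_2\le M+\norm{X_te'}_2$ proves \eqref{eq:insample}.

\medskip\noindent\textbf{Step 4 (The correction).}
For any comparison vector $\Delta$, write
\[
\widehat\beta_t-\beta_t^\star=a+v,\qquad a=e+\Delta-\Delta^\star,\qquad v=\widehat\Delta_t-\Delta .
\]
The KKT equation of the correction is $Q_0(a+v)=X_t\T\varepsilon_t/n-\mu\zeta$ with $\zeta\in\partial\norm{\widehat\Delta_t}_1$. Test it against $v$. Using \eqref{eq:scores}, $\zeta\T v\ge\norm{v}_1-2\norm{\Delta}_1$ and $2|v\T Q_0a|\le\norm{v}_{Q_0}^2+\norm{a}_{Q_0}^2$, we obtain
\begin{equation}
\norm{v}_{Q_0}^2+\mu\norm{v}_1\le\norm{a}_{Q_0}^2+4\mu\norm{\Delta}_1.
\label{eq:correction}
\end{equation}

For the $\ell_1$ bound, take $\Delta=\Delta^\star-e$, so that $a=0$. By \eqref{eq:correction} and \eqref{eq:pooled},
\[
\norm{\widehat\beta_t-\beta_t^\star}_1\le4\norm{\Delta^\star-e}_1\lesssim Bsr+h.
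\]

For the $\Sigma$-norm bound, take $\Delta=\Delta^\star$ if $h\ge q$, and $\Delta=0$ otherwise. By \eqref{eq:design}, $\norm{\Delta^\star}_\Sigma+\norm{\Delta^\star}_{Q_0}\lesssim h$. In either case, \eqref{eq:pooled}--\eqref{eq:insample} give
\[
\norm{a}_\Sigma^2+\norm{a}_{Q_0}^2+\mu\norm{\Delta}_1\lesssim\lambda^2k+(qh\wedge h^2)\lesssim B^2R_t.
\]
Combining \eqref{eq:design}, \eqref{eq:correction} and $q\le\mu$ yields
\[
\norm{\widehat\beta_t-\beta_t^\star}_\Sigma\lesssim\norm{a}_\Sigma+\norm{v}_{Q_0}+q\norm{v}_1\lesssim\sqrt{B^2R_t}+B^2R_t.
\]
Squaring proves (c).

\medskip\noindent\textbf{Step 5 (All times at once).}
At time $t$ we used Lemma~\ref{lem:conc} at most ten times:
\begin{itemize}[nosep]
\item part (i) for $\xi$, $\xi'$, $X_t\T\varepsilon_t$, and the two batch scores in Step~3;
\item part (ii) for the two terms of \eqref{eq:cross};
\item part (iii) for $Q_0$, $Q$ and $Q'$.
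\end{itemize}
The failure probability at time $t$ is therefore at most $20p\exp(-L_t)\le\delta/[t(t+1)]$. The conclusions involve only the original data, so the auxiliary batch can be integrated out. Summing over $t\ge1$ gives $\delta$. \qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

This appendix plays no part in the proof of Theorem~\ref{thm:main}. We keep its notation with $t=3$, write $w=\widehat w_3$, and make all assertions with probability tending to one. Here $N\sim2n^2$, $L=\log p+O(1)$, $\lambda=Ar$ and $\xi=X\T Y/N$. Lemma~\ref{lem:conc}(iii), applied with $2L$, gives \eqref{eq:design} for $Q$ with $\eta=r$.

\medskip\noindent\textbf{Step 1 (Many scores exceed the penalty).}
Let $\tau^2=\norm{Y}_2^2/N$. Then $\tau^2/(1+h^2)\to1$ in probability, so $4A\le\tau\le2h$. Given $Y$, the coordinates $\xi_2,\ldots,\xi_p$ are independent $\mathcal N(0,\tau^2/N)$ variables. The coordinate $\xi_1$ has mean zero and variance $O(h^2/N)$. Hence $\norm{\xi}_\infty\le n^{-1+o(1)}$.

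For $i\ge2$, the conditional probability of $|\xi_i|\ge2\lambda$ is at least $\Pbb\{|\mathcal N(0,1)|\ge\sqrt L/2\}=p^{-1/8+o(1)}$. The number of such coordinates is binomial with mean at least $n^{7/2-o(1)}$, so it exceeds $N$. Let $g$ equal $\operatorname{sgn}(\xi_i)$ on $N$ of them and zero elsewhere.

\medskip\noindent\textbf{Step 2 (The pooled fit overfits).}
Testing $Qw=\xi-\lambda z$ against $g$ gives $N\lambda\le\norm{g}_Q\norm{w}_Q$. By \eqref{eq:design}, $\norm{g}_Q\lesssim\sqrt N+Nr\lesssim N\lambda$, so $\norm{w}_Q\gtrsim1$. Testing against $w$ gives
\[
1\lesssim\norm{w}_Q^2+\lambda\norm{w}_1=\xi\T w\le\min\{\norm{\xi}_\infty\norm{w}_1,\ \tau\norm{w}_Q\}.
\]
The first bound yields $\norm{w}_1\ge n^{1-o(1)}$. The second yields $\norm{w}_Q\le\tau$ and $\lambda\norm{w}_1\le\tau^2$, and hence $\norm{w}_2\lesssim\tau+\tau^2=n^{o(1)}$ by \eqref{eq:design}.

\medskip\noindent\textbf{Step 3 (The correction changes too few coordinates).}
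If an $m$-row design has a joint density, then almost surely the Lasso is unique and has at most $m$ nonzero entries, for every response and every positive penalty \citep[Lemmas~2--4]{tibshirani2013}. Thus $\norm{w}_0\le N$ and $\norm{\widehat\Delta_3}_0\le n$. Since $\widehat\beta_3$ agrees with $w$ outside $n$ coordinates,
\[
\norm{\widehat\beta_3}_1\ge\norm{w}_1-\sqrt n\norm{w}_2\ge n^{1-o(1)}.
\]
Both $w$ and $\widehat\beta_3$ have at most $2N$ nonzero entries. By Cauchy--Schwarz, their Euclidean norms are at least $n^{1-o(1)}/\sqrt{2N}=n^{-o(1)}$. \qed

\end{document}
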